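# Optimal Succinctness Gaps for Weighted Context-Free-Language Ordered Binary Decision Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted Context-Free-Language Ordered BDDs (WCFLOBDDs) combine the edge weights of weighted BDDs (WBDDs) with the procedure calls of CFLOBDDs. The known separation gives an $n$-variable function that has a WCFLOBDD of size $O(\log n)$ and needs size $\Omega(n)$ in the other two representations. This paper determines how large both gaps can be. Let $n$ be a power of 2, let $s=\omega(\log n)$ and $s=2^{o(n)}$, and let the weights be complex numbers. Among functions with a WCFLOBDD of size at most $s$, the worst-case WBDD size is
$$(s/\log n)^{(1\pm o(1))\log (n/\log s)},$$
and the worst-case CFLOBDD size is $(1+n/s)^{\Theta(s)}$. One explicit function attains both bounds under every variable ordering, and the first lower bound holds even for unordered read-once WBDDs. With quaternion weights, the gap to CFLOBDDs becomes doubly exponential. Weights can also hurt: some functions have CFLOBDDs of size at most $n$, but WCFLOBDDs of size at least $n^{(1-o(1))\log n}$ under every ordering of their $n$ variables.

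## 1 Introduction

A BDD can be compressed by putting weights on its edges, which gives WBDDs, or by allowing procedure calls, which gives CFLOBDDs [11]. Sistla, Chaudhuri, and Reps [12] introduced WCFLOBDDs, a canonical representation that does both. Their separation theorem [12, §3.3] concerns $\mathit{POP}_n(x)=2^{x_0+\dots+x_{n-1}}$. This function has a WCFLOBDD of size $\Theta(\log n)$, while its WBDDs have $\Theta(n)$ nodes and its CFLOBDDs have size $\Omega(n)$.

Both competitors still represent $\mathit{POP}_n$ in size polynomial in $n$. The theorem therefore leaves open whether a very small WCFLOBDD can represent a function that is superpolynomially hard for both, and what the largest possible gaps are.

We answer both questions. Logarithms are to base 2. For $n=2^k$ variables and a size bound $s$, put
$$
r=\frac{s}{\log n},\qquad \kappa=\log\frac{n}{\log s},\qquad \varepsilon=\frac{\log\log r}{\log r}+\frac{\log\kappa}{\kappa}. \tag{1}
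$$
Here $r$ is the size available per level, and $\kappa$ is roughly the number of levels at which a complete decision tree would be larger than $s$. Call $(n,s)$ *admissible* if $r$ and $\kappa$ exceed a sufficiently large absolute constant. This covers all sizes from $C\log n$ to $2^{n/C}$, for a constant $C$. If $s=\omega(\log n)$ and $s=2^{o(n)}$, then $\varepsilon=o(1)$.

The results are as follows.

- For every admissible $(n,s)$, we give an integer-valued function with a WCFLOBDD of size at most $s$. Its WBDDs, ordered or not, need $r^{(1-O(\varepsilon))\kappa}$ nodes, and its CFLOBDDs need size $(1+n/s)^{\Omega(s)}$ (Theorem 4.1).
- We prove matching upper bounds: $r^{(1+O(\varepsilon))\kappa}$ for WBDDs and, when weights commute, $(1+n/s)^{O(s)}$ for CFLOBDDs (Theorem 4.2). The same arguments determine the gap between CFLOBDDs and BDDs (Corollary 4.3).
- Over the quaternions, a WCFLOBDD of size $O(\log n)$ can require a CFLOBDD of size $2^{n/2}$ (Theorem 4.4).
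- CFLOBDDs can in turn be superpolynomially smaller than WCFLOBDDs on the same variables, whatever ordering the WCFLOBDD uses (Theorem 4.5).

The table shows some instances over $\mathbb C$. Its last three rows give the worst case over all functions with a WCFLOBDD of at most the stated size.

| WCFLOBDD size | WBDD size | CFLOBDD size |
|---|---|---|
| $\Theta(\log n)$, for $\mathit{POP}_n$ [12] | $\Theta(n)$ | $\Omega(n)$ |
| $C\log n$, for a large constant $C$ | $n^{\log C\pm O(\log\log C)}$ | $n^{\Theta(\log n)}$ |
| $\log^2 n$ | $n^{(1\pm o(1))\log\log n}$ | $n^{\Theta(\log^2 n)}$ |
| $n$ | $n^{\log n-\Theta(\log\log n)}$ | $2^{\Theta(n)}$ |

§2 recalls the data structures. §3 builds the function behind the WBDD bound, and §4 proves the gap theorems. §5 compares them with earlier work, and §6 gives a summary.

## 2 Background

Weights come from a semi-field $\mathcal D$, as in [12]. We use only that its nonzero elements form a multiplicative group and that $0$ annihilates. Except in §4.3, our constructions use integer weights, and our lower bounds hold over every field containing $\mathbb Q$.

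### 2.1 Weighted Binary Decision Diagrams

A *free WBDD* is a rooted acyclic graph. Each non-terminal node tests a variable and has a weighted 0-edge and a weighted 1-edge. No path tests a variable twice. Each terminal carries a value, and one further weighted edge enters the root. The value of an assignment is the product of the weights on its path and the terminal value. The *size* is the number of nodes.

An ordinary WBDD is the special case in which all paths respect one variable ordering. A multi-terminal BDD is the further special case in which all weights are 1. Fixing a variable does not increase the size of a free WBDD: bypass the nodes that test it, and multiply the weights of the joined edges.

### 2.2 WCFLOBDDs and CFLOBDDs

A *grouping* $g$ at level $l$ has one entry vertex and some exit vertices. On input $x\in\{0,1\}^{2^l}$, it produces an exit $e_g(x)$ and a weight $w_g(x)$.

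A level-0 grouping has two weighted edges, leading to one exit or to two. A grouping at level $l\ge1$ first calls a level-$(l-1)$ grouping $A$, whose exits are joined to the *middle vertices* of $g$ by *A-return edges*. Each middle vertex $i$ calls a level-$(l-1)$ grouping $B_i$. Its *B-return edges* form a map $\rho_i$ from the exits of $B_i$ to those of $g$. If the first half $x$ of the input leads to $i$, then
$$
e_g(xy)=\rho_i(e_{B_i}(y)),\qquad w_g(xy)=w_A(x)\,w_{B_i}(y).
$$

A *mock-WCFLOBDD* on $n=2^k$ variables consists of a factor weight, a level-$k$ head grouping with everything it calls, and a terminal value in $\{0,1\}$ for each exit of the head. Its value is the product of the factor weight, the weight produced by the head, and the terminal value. Its *size* counts vertices and edges, with shared groupings counted once.

A *WCFLOBDD* also satisfies the structural invariants that make it canonical [12, §3.2]:

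- **(I1)** The A-return edges form an order-preserving bijection.
- **(I2)** Each $\rho_i$ is injective. When the tuples $\rho_1,\rho_2,\dots$ are read in turn, the exits of $g$ first appear in the order $1,2,\dots$.
- **(I3)** Distinct groupings do not head equal substructures.
- **(I4)** No two middle vertices of a grouping have both the same callee and the same return map.
- **(I5)** The weights of a level-0 grouping have the form $(1,\omega)$ or $(0,1)$.

In addition, the terminal values are distinct. The remaining invariants of [12] concern paths of weight 0, which our constructions never have.

A *CFLOBDD* has no weights, satisfies (I1)–(I4), and has arbitrary distinct terminal values. Its size is therefore at least the number of values of its function. We use one external theorem.

**Theorem 2.1 (Zhi and Reps [15]).** *If a function of $2^k$ variables has an ordered multi-terminal BDD with $N$ nodes in which every path tests every variable, then its CFLOBDD under the same ordering has size $O(N^3)$.*

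## 3 A Hard Function with a Small WCFLOBDD

### 3.1 Tight Groupings

A separation must bound the size of the canonical diagram, so a small mock diagram is not enough. We use a condition under which the invariants cost nothing.

**Definition 3.1.** A grouping is *tight* if it and all groupings below it satisfy the following conditions.

- **(T0)** Level-0 weights have the form $(1,\omega)$ with $\omega\neq0$, every exit is reached by some input, and the A-return edges form a bijection.
- **(T1)** Each $\rho_i$ is injective.
- **(T2)** Distinct middle vertices $i$ have distinct *behaviors* $y\mapsto(\rho_i(e_{B_i}(y)),\,w_{B_i}(y))$.

In our constructions, exits are named by labels, only labels that are reached become exits, and middle vertices are identified with the exits of $A$. Condition (T0) will thus be automatic. A tight grouping with $b\ge1$ B-return edges contributes at most $7b$ to the size, and a level-0 grouping contributes at most 5.

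**Lemma 3.2.** *Let $g$ be a tight grouping with one exit, and let $m$ be the size of $g$ together with the groupings below it.*

*(a) The function $w_g$ has a WCFLOBDD of size at most $m+3$.*

*(b) If all weights are $\pm1$, then $w_g$ has a CFLOBDD of size $O(m)$. So does any function obtained from $w_g$ by complementing two variables.*

*Proof.* (a) Order the exits of each grouping by the lexicographically least input that reaches them. Order the middle vertices like the exits of $A$, which gives (I1).

Let $x_i$ be the least input reaching middle vertex $i$. The least input reaching an exit $e$ is $x_iy$, where $i$ is the first middle vertex with $e$ in the range of $\rho_i$, and $y$ is the least input reaching $\rho_i^{-1}(e)$ in $B_i$. Hence the exits are ordered by first appearance in $\rho_1,\rho_2,\dots$. Together with (T1), this gives (I2).

Now merge equal groupings from the bottom up. This gives (I3) and changes no behavior or return tuple. Then (T2) implies (I4), and (T0) implies (I5). Finally, attach factor weight 1 and terminal value 1.

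(b) Replace each grouping $g'$ by an unweighted grouping with exit label $(e_{g'}(x),w_{g'}(x))$. Its middle vertices are the reachable pairs $(i,\theta)$ with $\theta=\pm1$. The return map of $(i,\theta)$ is $(j,\theta')\mapsto(\rho_i(j),\theta\theta')$, which is injective.

Since $w_{B_i}(0)=1$, the behavior of $(i,\theta)$ at $y=0$ determines $\theta$. The whole behavior then determines that of $i$, and hence $i$. The new groupings are therefore tight, and have at most four times as many B-return edges. The exits of the head correspond to the distinct values of $w_g$, so the ordering and merging in (a) produce a CFLOBDD.

To complement a variable, copy each unweighted grouping that can be active when that variable is read. Redirect the calls that contain this position to the copies, and swap the two edges in the level-0 copies. The size at most doubles. Within each copy, all behaviors are composed with the same bijection on inputs, so tightness is preserved. ∎

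*Additive groupings.* Let $\Gamma$ be an abelian group. Give each position $p<2^l$ an element $\gamma_p\in\Gamma$ and a weight $\omega_p\ne0$. There is a grouping with
$$
e(x)=\sum_p x_p\gamma_p,\qquad w(x)=\prod_p\omega_p^{x_p}.
$$
At level 0, this is immediate. At higher levels, $A$ is the additive grouping for the first half, every $B_i$ is the one for the second half, and $\rho_i(j)=i+j$. It is tight, because translations are injective and middle vertex $i$ returns label $i$ on $y=0$.

Equal segments of the sequence $(\gamma_p,\omega_p)$ share one grouping. A *padding* position has $(\gamma_p,\omega_p)=(0,1)$. A sequence of $b$ positions followed by padding needs at most $b+1$ groupings per level, and these serve for all amounts of padding.

### 3.2 The Tree-Lookup Function

Fix integers $\mu\ge1$, $t\ge2$, and $h\ge1$, and a power of two $R\ge t$. Put $L=t\mu$ and $\lambda=\lceil\log L\rceil$.

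A *register* consists of $LR$ variables, divided into $L$ consecutive *runs* of length $R$. The runs are indexed by $\mathbb Z_L$. The register's *data* $d\in\mathbb Z_2^{L}$ lists the parities of its runs. Its *address* $a\in\mathbb Z_L$ is its number of ones modulo $L$. We also divide it into $t$ consecutive *pieces* of $\mu$ runs each.

Let $T$ be the complete 4-ary tree of height $h$. We call its vertices *sites*. Each site $u$ has a register $X_u$, with address $a_u$ and data $d_u$. The *record* $\sigma_u$ of an internal site concatenates the triples
$$
(a_v,\ d_v[a_u],\ d_u[a_v])
$$
over its four children $v$, with addresses written in binary. It has $4(\lambda+2)$ bits. One more record $\sigma_*$ consists of $(a_{\rm root},d_{\rm root}[0])$, extended with zeros to the same length. Each record has its own *probe*, a string of $4(\lambda+2)$ further variables.

**Definition 3.3.** With probes $Z_u$ and $Z_*$, the *tree-lookup function* is
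$$
H=(-1)^{\langle Z_*,\sigma_*\rangle+\sum_{u\text{ internal}}\langle Z_u,\sigma_u\rangle}.
$$

*Intuition.* A WCFLOBDD can keep $d_u$ on its call stack, $\mu$ bits per level, and look up bits as the calls return. All but three of the $t+3$ levels spent on a site store data in this way. A WBDD has no stack. Whichever of two adjacent registers it nearly finishes first, it must remember almost all of that register's data, because the other address is still undetermined. The probes make different records behave differently, which keeps the WCFLOBDD tight.

**Proposition 3.4.** *For every $k\ge\lceil\log(LR)\rceil+h(t+3)+1$, the function $H$, padded to $2^k$ variables, is $w_g$ for a tight one-exit grouping $g$ with weights $\pm1$. The total size is $O(k\,2^\mu L^8R)$.*

*Proof.* Put $k_i=\lceil\log(LR)\rceil+i(t+3)$.

*Variable ordering.* A site of height $i$ occupies a block of $2^{k_i}$ positions. A leaf's block is its register followed by padding. The block of an internal site $u$ contains, in order:

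1. the pieces $j=0,\dots,t-1$ of $X_u$, with piece $j$ padded to length $2^{k_i-2-j}$;
2. the blocks of its four children;
3. the probe $Z_u$, padded to length $2^{k_i-1}$.

Each item fits in its allotted space, and the first two items fill exactly half of the block. The root's block is followed by $Z_*$, padded to length $2^{k_h}$.

*Basic groupings.* We use three kinds of additive groupings.

- A *reader* processes a padded piece, with weight 1. It returns $(\pi,\delta)\in\mathbb Z_L\times\mathbb Z_2^\mu$, the number of ones modulo $L$ and the run parities.
- For $\alpha\in\mathbb Z_L$, the grouping $N_0[\alpha]$ processes a leaf's block, with weight 1. It returns $(a,d[\alpha])\in\mathbb Z_L\times\mathbb Z_2$.
- For each string $\sigma$ of $4(\lambda+2)$ bits, a *probe grouping* has one exit and weight $(-1)^{\langle Z,\sigma\rangle}$.

*Internal sites.* Inductively, we build tight level-$k_i$ groupings $N_i[\alpha]$. On the block of any site $u$ of height $i$, the grouping $N_i[\alpha]$ returns $(a_u,d_u[\alpha])$. Its weight is the product of the factors of $H$ belonging to internal sites in the subtree of $u$.

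For $0\le j\le t$ and $\alpha,\gamma\in\mathbb Z_L$, we first build a grouping $S_{i,j}[\alpha,\gamma]$ at level $k_i-1-j$. It processes pieces $j,\dots,t-1$ and the four child blocks. Let $a$ be $\gamma$ plus the number of ones in those pieces, modulo $L$. Let $d^{(j)}$ be $d_u$ with its first $j\mu$ entries replaced by zero. The grouping will return
$$
\Bigl(a,\ d^{(j)}[\alpha],\ \bigl(a_v,\ d_v[a],\ d^{(j)}[a_v]\bigr)_{v\text{ child of }u}\Bigr). \tag{2}
$$

For $j=t$, we have $a=\gamma$ and $d^{(t)}=0$. Use two levels to call $N_{i-1}[\gamma]$ four times, retaining all four results in the label. At both levels, the label determines the middle vertex and the exit of its callee. Hence (T1) and (T2) hold.

For $j<t$, let $A$ be a reader, and let middle vertex $(\pi,\delta)$ call $S_{i,j+1}[\alpha,\gamma+\pi]$. Let $\hat\delta\in\mathbb Z_2^L$ equal $\delta$ on the runs of piece $j$ and zero elsewhere. The return map adds $\hat\delta[\alpha]$ to the second component of the label, and adds $\hat\delta[a_v]$ to the last component of each triple. This produces (2).

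The return map is the restriction of an involution on labels, so (T1) holds. For (T2), take distinct middle vertices $(\pi,\delta)$ and $(\pi',\delta')$. If $\pi\ne\pi'$, the returned values of $a$ differ on every input. Otherwise the callees are the same, and $\hat\delta[b]\ne\hat\delta'[b]$ for some $b$. An input that gives the first child address $b$ then produces different labels.

Finally, $N_i[\alpha]$ has $A=S_{i,0}[\alpha,0]$, whose label is $(a_u,d_u[\alpha],\sigma_u)$. This middle vertex calls the probe grouping for $\sigma_u$ and returns $(a_u,d_u[\alpha])$. Condition (T1) is trivial. Two distinct middle vertices have either different returned labels or different records. Different records give different weight functions, so (T2) holds.

*The head.* At level $k_h+1$, call $N_h[0]$, then the probe grouping for $\sigma_*$, and return to a single exit. Distinct middle vertices again have distinct weight functions. To reach level $k$, repeatedly add a head that calls the old head and then an all-padding grouping.

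*Size.* At each level, the number of B-return edges is bounded as follows.

- Readers use at most $\mu R+1$ groupings. Since $R$ is a power of two, an aligned segment either lies within one run or has halves that meet disjoint sets of runs. In the first case it has at most $(2L)^2$ B-return edges, and in the second at most $L^22^\mu$.
- Leaves use at most $L(LR+1)$ groupings, each with at most $(2L)^2$ B-return edges.
- Probes use at most $(8L)^4(4\lambda+9)$ groupings, each with one B-return edge.
- There are $O(L^2)$ other groupings. The label (2) has at most $2L(4L)^4$ values and a reader has at most $L2^\mu$ exits. Each of these groupings thus has $O(2^\mu L^6)$ B-return edges.

The same counts bound the number of level-0 groupings. Every level therefore has size $O(2^\mu L^8R)$. ∎

### 3.3 A Lower Bound for Free WBDDs

The following lemma is a form of the standard matching-width bound for trees; see Razgon [9, 10].

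**Lemma 3.5.** *Every linear order on the sites of $T$ has a prefix $J$ for which $T$ contains a matching of $h$ edges, each with exactly one end in $J$.*

*Proof.* For $h=1$, take the first site alone. For $h\ge2$, apply induction to three subtrees of the root. Name them $T_1,T_2,T_3$ so that the resulting prefixes of the whole order satisfy $J_1\subseteq J_2\subseteq J_3$.

The prefix $J_2$ contains a site of $T_1$ and omits a site of $T_3$. The path between these sites avoids $T_2$ and has an edge with exactly one end in $J_2$. Add that edge to the $h-1$ edges in $T_2$. ∎

**Proposition 3.6.** *Every free WBDD for $H$ has at least*
$$
\frac12\left(\frac{2^{(t-1)\mu}}{2L^6}\right)^{h}
$$
*nodes.*

*Proof.* In each $Z_u$, set the variables that multiply the bits $d_v[a_u]$ and $d_u[a_v]$ to 1. Set all other non-register variables to 0. We obtain a free WBDD $\mathcal B$, no larger than the original, for
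$$
G=(-1)^E,\qquad E=\sum_u\sum_{v\sim u}d_u[a_v]\pmod 2,
$$
where $\sim$ denotes adjacency in $T$. Let $X$ be the set of register variables.

*Cutting the paths.* For a node $\nu$, let $Y(\nu)$ be the set of variables tested at $\nu$ or below it. For each edge $\nu\to\nu'$, fix a chain of sets from $Y(\nu)$ down to $Y(\nu')$. The chain removes one variable at a time, starting with the variable tested at $\nu$. Assign all its sets except the first to the edge. To the edge entering the root, assign a complete chain from $X$ down to $Y(\mathrm{root})$.

If $U$ is assigned to an edge, then every variable tested before that edge is outside $U$, by the read-once property. Every variable tested after it is inside $U$. Along any complete path, the assigned sets descend from $X$ to $\emptyset$ one variable at a time.

Call a site $u$ *open* for $U$ if $|X_u\cap U|\ge L$, and *closed* otherwise. Along a path, all sites start open and close one at a time. By Lemma 3.5, every path has an edge with an assigned set $U$ for which there is a matching
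$$
\{o_1,c_1\},\dots,\{o_h,c_h\}
$$
with every $o_j$ open and every $c_j$ closed. Call such an edge *critical*.

There are at most $2|\mathcal B|$ edges. It therefore suffices to show that a uniformly random assignment uses a given critical edge with probability at most
$$
(2L^6)^h\,2^{-h(L-\mu)}. \tag{3}
$$

*What a critical edge determines.* Fix the edge, the set $U$, and the matching. Write assignments as $(x,y)$, where $y$ assigns $U$. Whether the edge is used depends only on $x$. Let $\mathcal P$ be the set of those $x$ for which it is used.

For $x\in\mathcal P$, the value $G(x,y)$ is a factor depending on $x$ times the function of $y$ computed at the edge's target. Hence
$$
E(x,y)-E(x,0)\quad\text{is independent of }x\in\mathcal P. \tag{4}
$$

From now on, $a_v$ and $d_v$ refer to the assignment $(x,0)$. Put
$$
\Phi_j(x)=\sum_{v\sim o_j}d_v\in\mathbb Z_2^L.
$$
The *type* of $x$ lists, for each $j$, the addresses of $o_j$ and of its at most five neighbors, and the bit $\Phi_j[a_{o_j}]$. There are at most $(2L^6)^h$ types.

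For $0\le i<L$, fix an assignment $y^{j,i}$ that sets exactly $i$ variables of $X_{o_j}\cap U$ to 1 and the rest of $U$ to 0. It exists because $o_j$ is open. It adds $i$ to the address of $o_j$, and adds a vector $\Delta^{j,i}$, independent of $x$, to its data. Therefore
$$
E(x,y^{j,i})-E(x,0)=\Phi_j[a_{o_j}+i]-\Phi_j[a_{o_j}]+\sum_{v\sim o_j}\Delta^{j,i}[a_v].
$$
By (4), the left side is fixed on $\mathcal P$. The type determines $a_{o_j}$ and the last two terms. As $i$ varies, $a_{o_j}+i$ covers $\mathbb Z_L$. Thus all members of $\mathcal P$ of one type have the same value of $\Phi=(\Phi_1,\dots,\Phi_h)$.

*Counting.* The map $\Phi$ is linear over $\mathbb Z_2$. We show that its rank is at least $h(L-\mu)$.

Since $c_j$ is closed, fewer than $L/R\le\mu$ of its runs lie entirely in $U$. Choose a set $I_j$ of $L-\mu$ other runs, and a variable $\xi_{j,i}\notin U$ from each run $i\in I_j$. Consider the square submatrix of $\Phi$ with rows $\Phi_j[i]$ and columns $\xi_{j,i}$, for $i\in I_j$. The entry in row $(j,i)$ and column $(j',i')$ is 1 exactly when $i=i'$ and $o_j\sim c_{j'}$.

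Draw an arc $j\to j'$ when $j\ne j'$ and $o_j\sim c_{j'}$. A directed cycle of such arcs, together with the matching edges, would give a cycle in $T$. So the arcs admit a topological order, in which the submatrix is triangular with ones on its diagonal.

Each fiber of $\Phi$ therefore has probability at most $2^{-h(L-\mu)}$. Summing over types proves (3). ∎

## 4 Succinctness Gaps

We use the notation (1).

### 4.1 Simultaneous Lower Bounds

**Theorem 4.1.** *For every admissible $(n,s)$, there is an explicit function $F:\{0,1\}^n\to\mathbb Z\setminus\{0\}$ with a WCFLOBDD of size at most $s$ such that:*

*(a) every free WBDD for $F$ has at least $r^{(1-O(\varepsilon))\kappa}$ nodes;*

*(b) every CFLOBDD for $F$ has size at least $(1+n/s)^{\Omega(s)}$.*

*Both bounds hold under every variable ordering, even if the diagram may use additional dummy variables.*

*Proof.* Choose
$$
\mu=\lfloor\log r-18\log\log r\rfloor,\qquad \kappa'=\lfloor\kappa-2\log\kappa\rfloor-4,
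$$
$$
h=\lceil\kappa'/\mu\rceil,\qquad t=\lfloor\kappa'/h\rfloor-3.
$$
Let $R$ be the least power of two with $R\ge t$. Since $\kappa'/h\ge\min(\kappa',\mu/2)$, admissibility gives $2\le t\le\min(\mu,\kappa)$. Also $LR<2t^2\mu$ and $\mu\le\log s$, so
$$
\lceil\log(LR)\rceil+h(t+3)+1\le 2\log\kappa+\log\log s+3+\kappa'\le k-1.
$$
By Proposition 3.4, we may regard $H$ as a function of $n/2$ variables.

Let $q$ be the largest power of two not exceeding $\min(n/2,s/64)$. Let $p_0,\dots,p_{q-1}$ be the first $q$ odd primes. Define
$$
P(y)=\prod_{i=0}^{n/2-1}p_{i\bmod q}^{\,y_i},\qquad F(x,y)=H(x)P(y).
$$

*WCFLOBDD Claim.* Since $L\le\mu^2$ and $R<2\mu$, the groupings for $H$ have total size
$$
O(k2^\mu\mu^{17})=O(s/\log r). \tag{5}
$$
This is at most $s/2$ by admissibility.

The function $P$ is the weight of an additive grouping over the trivial group. Its weights have period $q$, so level $l$ needs $\max(q/2^l,1)$ groupings. There are at most $2q+k$ in all, each of size at most 7.

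A new head calls the grouping for $H$ and then the one for $P$. It has one middle vertex and one exit, so it is tight. Lemma 3.2(a) gives a WCFLOBDD of size at most $s/2+14q+7k+10\le s$.

*WBDD Claim.* Setting $y$ and any additional dummy variables to 0 leaves $H$. By Proposition 3.6, the logarithm of the number of nodes is at least
$$
h\bigl((t-1)\mu-1-6\log L\bigr)-1\ \ge\ h(t-2)\mu,
$$
where we used $\mu\ge2+12\log\mu$. Moreover,
$$
h(t-2)\ge\kappa'-6h\ge\kappa'-6-6\kappa/\mu.
$$
The logarithm is thus at least
$$
\mu(\kappa'-6)-6\kappa=\kappa\log r-O(\kappa\log\log r+\log r\log\kappa),
$$
which proves (a).

*CFLOBDD Claim.* In $F(0,y)=P(y)$, the exponents of the $q$ primes range independently from 0 to $n/(2q)$. Hence $F$ takes at least $(1+n/(2q))^q$ values.

Put $m=\min(s,n)$. Then $m/128\le q\le m/2$, so the number of values is at least $(1+n/m)^{m/128}$. For $s\le n$, this is (b). For $s>n$, it equals $2^{n/128}$, and (b) follows from $(1+n/s)^s\le e^n$. The number of values does not depend on the ordering or on dummy variables. ∎

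*Remark.* The function $F$ ignores its padding variables, but the theorem also holds for $F\cdot\mathit{POP}_n$, which depends on all $n$ variables. Doubling every 1-edge weight preserves tightness. The count of values survives because the primes are odd. Flipping any variable changes the absolute value of $F\cdot\mathit{POP}_n$, so every path of a free WBDD for it tests all $n$ variables. Halving their 1-edge weights then gives a free WBDD for $F$.

### 4.2 Matching Upper Bounds

**Theorem 4.2.** *Let $(n,s)$ be admissible. Suppose $f:\{0,1\}^n\to\mathcal D$ has a WCFLOBDD, or even a mock-WCFLOBDD, of size at most $s$. Under the same ordering:*

*(a) $f$ has a WBDD with at most $r^{(1+O(\varepsilon))\kappa}$ nodes;*

*(b) if multiplication in $\mathcal D$ is commutative, $f$ has a CFLOBDD of size at most $(1+n/s)^{O(s)}$.*

*Proof.* *Inlining.* Fix $0\le l<k$. Unfold each level-$l$ grouping into a weighted decision tree, which has fewer than $2^{2^l}$ decision nodes. For each higher grouping, take one copy of the expansion of $A$ and one copy of the expansion of $B_i$ for each middle vertex $i$. Connect them according to the return edges.

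Let $m_j$ be the largest number of middle vertices of a level-$j$ grouping. Passing to level $j$ multiplies the largest number of decision nodes by at most $1+m_j$. Since $\sum_j(1+m_j)\le s$, the AM–GM inequality gives an ordered WBDD with at most
$$
2^{2^l}\left(\frac{s}{k-l}\right)^{k-l} \tag{6}
$$
decision nodes and at most $s$ terminals. Every path tests every variable, and all weights are copied from the original diagram.

*WBDD Claim.* Take $l=\lfloor\log\log s\rfloor$, so that $k-l=\lceil\kappa\rceil$. The logarithm of (6) is at most
$$
(\lceil\kappa\rceil+1)\log r+\log k+\lceil\kappa\rceil\log\frac{k}{\lceil\kappa\rceil}=\kappa\log r+O(\log r+k).
$$
If $\kappa\ge k/2$, then $k=O(\kappa)$. Otherwise $\log s>2^{k/2}$, and $k=O(\log r)$. The error term is therefore $O(\kappa+\log r)$, which proves (a).

*CFLOBDD Claim.* Suppose first that $s\le n$. With $l=0$, the bound (6) is at most $2^{s+1}$. There are at most $s$ distinct edge weights. By commutativity, the number of products of at most $n$ of them is at most
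$$
\binom{n+s}{s}\le\bigl(e(1+n/s)\bigr)^s.
$$
Pair each WBDD node with the product accumulated on the way to it, and label each terminal pair with the resulting function value. This gives an ordered multi-terminal BDD in which every path tests every variable. Since $1+n/s\ge2$, its size is $(1+n/s)^{O(s)}$. Apply Theorem 2.1.

If $s>n$, apply Theorem 2.1 to the complete decision tree, and use $2^n\le(1+n/s)^s$. ∎

For $s=n$, the proof of (a) gives $O(n^{\log n-\log\log n+2})$ nodes. With Theorem 4.1, this yields the second-order term in the last row of the table in §1.

**Corollary 4.3.** *Let $(n,s)$ be admissible. Every $n$-variable CFLOBDD of size at most $s$ has an equivalent ordered multi-terminal BDD with at most $r^{(1+O(\varepsilon))\kappa}$ nodes. Some two-valued function with such a CFLOBDD requires $r^{(1-O(\varepsilon))\kappa}$ nodes in every free BDD.*

*Proof.* Inlining applies unchanged to CFLOBDDs. For the lower bound, take $H$ with the parameters of Theorem 4.1, padded to $n$ variables. By (5) and Lemma 3.2(b), its CFLOBDD has size $O(s/\log r)\le s$. A free BDD is a free WBDD with unit weights, so the WBDD Claim of Theorem 4.1 applies. ∎

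### 4.3 Non-Commutative Weights

The definition in [12] allows non-commutative multiplication. In that setting, the bound of Theorem 4.2(b) fails.

**Theorem 4.4.** *Over the rational quaternions, for every $n=2^k\ge2$, some $n$-variable function has a WCFLOBDD of size $O(\log n)$ and requires CFLOBDDs of size at least $2^{n/2}$.*

*Proof.* Let $\omega_0=1+2\mathbf i$ and $\omega_1=1+2\mathbf j$, and consider
$$
\omega_0^{x_0}\omega_1^{x_1}\omega_0^{x_2}\omega_1^{x_3}\cdots\omega_1^{x_{n-1}}.
$$
Its additive construction uses two groupings at level 0 and one at each higher level. Lemma 3.2(a) gives the size bound.

The values include the products of all words of length $n/2$ in $\omega_0,\omega_1$. These products are distinct. This fact is classical (the same quaternions underlie [8]), and we verify it directly.

Map the integer quaternions to $2\times2$ matrices over $\mathbb F_5$ by the ring homomorphism
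$$
\mathbf i\mapsto\begin{pmatrix}2&0\\0&-2\end{pmatrix},\qquad
\mathbf j\mapsto\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
$$
For the independent vectors $v_0=(0,1)^\top$ and $v_1=(2,1)^\top$, we have
$$
\omega_0v_0=\omega_0v_1=2v_0,\qquad \omega_1v_0=v_1,\qquad \omega_1v_1=2v_1.
$$
A word beginning with $\omega_b$ therefore sends $v_0$ to a nonzero multiple of $v_b$. So the product determines the first letter. Canceling that letter and repeating recovers the word. ∎

By Theorem 2.1, every function has a CFLOBDD of size $2^{O(n)}$. The exponent in Theorem 4.4 is thus optimal up to a constant factor.

### 4.4 A Gap in the Other Direction

In the quantum-simulation experiments of [12], WCFLOBDDs handled roughly the same problem sizes as the better of their two competitors. No such guarantee holds for representation size in the worst case. Invariant (I5) can force a lookup into the weights of a callee, and so prevent that callee from being shared.

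**Theorem 4.5.** *Let $n=2^k\to\infty$, with $s=(\log n)^{\omega(1)}$ and $s=2^{n^{o(1)}}$. There is a function $H':\{0,1\}^n\to\{-1,1\}$ with a CFLOBDD of size at most $s$ whose level-$k$ WCFLOBDD has size at least $s^{(1-o(1))\log n}$ under every variable ordering.*

*Proof.* Take $H$ with
$$
h=1,\qquad \mu=\lfloor\log s-12\log k-8\log\log s\rfloor,\qquad t=k-\lceil\log\mu+3\log k\rceil-5.
$$
Let $R$ be the least power of two with $R\ge kt$. Then $\mu=(1-o(1))\log s$ and $t=(1-o(1))k$. Since $LR<2k^3\mu$, Proposition 3.4 applies at level $k$.

Fix an edge $\{u,v\}$ of $T$. Obtain $H'$ from $H$ by complementing the two probe variables that multiply $d_u[a_v]$ and $d_v[a_u]$.

*CFLOBDD Claim.* By Proposition 3.4 and Lemma 3.2(b), $H'$ has a CFLOBDD of size $O(k^{11}\mu^82^\mu)=O(s/k)$.

*WCFLOBDD Claim.* Fix an ordering and a WCFLOBDD for $H'$. On assignments that vanish outside $X_u\cup X_v$,
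$$
H'=(-1)^{d_u[a_v]+d_v[a_u]}.
$$
Take the shortest prefix of the ordering after which one of these registers has fewer than $kL$ variables left. By symmetry, let it be $X_u$. Then $X_v$ has at least $kL$ variables left.

The remaining positions split into at most $k$ aligned blocks whose lengths are powers of two. One such block $J$ contains at least $L$ variables of $X_v$. For $0\le i<L$, fix an assignment $y_i$ to $J$ that sets exactly $i$ of these variables to 1 and everything else to 0. Let $\Delta_i$ be the resulting data of $X_v$.

Fewer than $kL/R\le\mu$ runs of $X_u$ lie entirely after the prefix. Choose $L-\mu$ other runs, and one variable in the prefix from each. For each $\delta\in\mathbb Z_2^L$ supported on these runs, let $x_\delta$ set the chosen variables according to $\delta$, and all other variables before $J$ to 0. Let $g_\delta$ be the grouping that processes exactly the block $J$ after $x_\delta$.

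Since $H'$ is nowhere zero, (I5) implies that every 0-edge on a path has weight 1. Every terminal reached also has value 1. Consequently,
$$
w_{g_\delta}(y_i)=\frac{H'(x_\delta,y_i,0)}{H'(x_\delta,0,0)}=(-1)^{\delta[i]+\delta[0]+\Delta_i[a_u]},
$$
where $a_u$ is the number of ones in $\delta$ modulo $L$. Thus $g_\delta$, $a_u$, and $\delta[0]$ determine $\delta$. The number of groupings is at least
$$
\frac{2^{L-\mu}}{2L}=s^{(1-o(1))\log n}.\qquad ∎
$$

## 5 Related Work

The closest result is the separation for $\mathit{POP}_n$ by Sistla, Chaudhuri, and Reps [12, §3.3]. Our function $P$ extends their value-counting argument from one prime to many. The same authors separated CFLOBDDs exponentially from BDDs [11, §8], and Corollary 4.3 determines the worst case of that gap. They have also separated CFLOBDDs from a representation based on tree automata, under a fixed ordering [13]. Zhi and Reps [15] proved a tight cubic bound for converting BDDs to CFLOBDDs, the direction opposite to Corollary 4.3.

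Inlining is the usual way to flatten a hierarchical state machine [1]. Quasi-polynomial simulations by branching programs are known for decision-DNNFs [2] and for tree decision diagrams [3, 7]. Razgon [9, 10] proved lower bounds of $n^{\Omega(w)}$ for OBDDs and nondeterministic read-once programs on CNFs of treewidth $w$, which give quasi-polynomial separations. From that work we take the strategy of finding a crossing matching on every path and bounding the assignments that pass through one point. Those separations concern other representations, of size at least linear in $n$, and fix the exponent only up to a constant factor. Theorem 4.1 applies to canonical WCFLOBDDs down to logarithmic size, and its WBDD exponent has the optimal leading constant when $\varepsilon=o(1)$.

Buczyńska, Buczyński, and Michałek [6] showed that converting a depth-$k$ hierarchical tensor of rank $b$ to a tensor train requires rank exactly $b^{\lceil k/2\rceil}$ in the worst case. Over $\mathbb C$, a WCFLOBDD of size $s$ is such a tensor with $b\le s$. Bounding WBDD width by matrix rank therefore cannot give an exponent above $\lceil(\log n)/2\rceil$. For $s=n$, for example, our exponent is asymptotically twice as large.

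Using a count of ones as an address comes from Bryant's hidden weighted bit function [5]. Van den Broeck and Darwiche [14] showed that canonicity can be expensive for sentential decision diagrams. Our probes adapt Bova's use of selector variables to keep such diagrams compressed [4].

## 6 Conclusion

For complex weights and sizes between $\omega(\log n)$ and $2^{o(n)}$, we determined the largest advantage that WCFLOBDDs can have over each of the two representations they combine. Against WBDDs, the exponent is determined up to a factor $1+o(1)$, and inlining is asymptotically optimal in this sense even if the WBDD may abandon a fixed ordering. Against CFLOBDDs, the exponent is determined up to a constant factor. One function exhibits both gaps at once. Quaternion weights make the second gap doubly exponential, while the normalization of weights can make a WCFLOBDD superpolynomially larger than a CFLOBDD on the same variables.
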